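# RITT'S THEOREMS FOR CASCADES OF MONIC NON-LINEAR DISCRETE SYSTEMS. THE EQUATION $A*B=C*D$.

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the star-product, or cascade connection, of complex polynomials in a signal and its delays ($\delta$-polynomials). Such a polynomial is *monic* if the highest power of the current sample has a constant coefficient. Every polynomial recurrence $y(t)=f(y(t-1),\dots,y(t-n))$ is of this kind, and so is every nonconstant polynomial in one variable. We find all solutions of $A*B=C*D$ with $B$ and $D$ monic, of any order and degree. Apart from common factors and affine changes, they come from linear filters, power maps and Chebyshev polynomials. It follows that any two prime factorizations of a monic $\delta$-polynomial are connected by these exchanges and have the same orders and degrees. Two commuting monic non-units are both linear, both memoryless, or have a common power up to an affine map. Without monicity even the number of prime factors can vary.

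**Keywords:** Nonlinear, Discrete, Star-product, Difference polynomials, Ritt's theorems, Model Matching.

## 1 Introduction

The polynomial approach to linear discrete systems rests on two facts. Any two filters have a common multiple, and every filter is a cascade of prime filters in an essentially unique way. Kotsios [5] carries this approach over to nonlinear systems by means of $\delta$-polynomials and their star-product. He searches for the linear factors of a system and uses them for model matching. The star-product is neither commutative nor left distributive, so both facts become questions. When do two systems have a common multiple? In how many ways can a system be split into a cascade?

We answer both questions for systems of the form
$$c\,y(t)^k+\sum_{i<k}f_i\big(y(t-1),\dots,y(t-n)\big)\,y(t)^i=u(t),\qquad c\ne0,\ k\ge1,$$
where the $f_i$ are arbitrary complex polynomials. We call the left side *monic*. The case $k=1$ consists of all polynomial recurrences solved for the current output. The case $n=0$ consists of all nonconstant polynomials in one variable.

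Write $x_i$ for $y(t-i)$, and $A*B$ for the system $B$ followed by $A$. There are three ways of exchanging two stages:

$$L*(M+G*L)=(M+L*G)*L,\tag{I}$$
$$x_0^n*\big(x_0^r\cdot(G*x_0^n)\big)=(x_0^r\,G^n)*x_0^n,\tag{II}$$
$$\mathrm{Ch}_n*\mathrm{Ch}_m=\mathrm{Ch}_m*\mathrm{Ch}_n.\tag{III}$$

Here $L,M$ are linear forms, $G$ is any $\delta$-polynomial, and $\mathrm{Ch}_n(x_0)$ is the Chebyshev polynomial. Short instances of (I) and (II) are
$$(x_0-x_1)*\big(x_0+(x_1-x_2)^2\big)=(x_0+x_1^2-x_2^2)*(x_0-x_1),$$
$$x_0^2*(x_0^3+x_0x_1^2)=\big(x_0(x_0+x_1)^2\big)*x_0^2 .$$

The identities themselves are elementary. Our main result, Theorem 6.1, is that there are no others: if $B,D$ are monic, every equality $A*B=C*D$ reduces to one of them once common factors and affine maps are removed. From it we obtain a finite linear test for a common multiple (Corollary 6.1), the uniqueness of monic cascades up to exchanges (Theorem 7.1), and a theorem on commuting monic systems (Theorem 7.2).

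For memoryless systems these are classical theorems of Ritt [9], [10] and Engstrom [3], and in the commuting case also of Fatou and Julia; see [16]. We use the classical solution of the equation in that case only. For systems with memory, Boyd and Chua [2] proved uniqueness for a static nonlinearity between two linear systems. Zhang and Gao [15] gave an algorithm that decomposes a given difference polynomial, and [14] treats that algorithmic problem for binary shift registers. We know of no earlier solution of the equation for polynomial stages of arbitrary order and degree.

Ritt's proof counts the ramification of a curve of genus zero, and with delays there is no such curve. We work instead with the linearized system over a difference field, as is usual in nonlinear control [1]. We attach to it an integer, its *height*. Let $B,D$ be inequivalent primes with memory that have a common multiple, and let $\deg D\le\deg B$. We show that the height of $D$ is a multiple of $\deg B$ and is less than $\deg D$. It is therefore zero, and this forces $D$ to be linear.

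Sections 2–5 build the algebraic tools, and Sections 6–7 apply them. Throughout, the coefficients are complex numbers.

## 2 The Monic $\delta$-polynomials

Let $R=\mathbb C[x_i:i\in\mathbb Z]$, let $\mathcal F$ be its field of fractions, and put $\partial_i=\partial/\partial x_i$. The delay $\sigma$ is the automorphism $x_i\mapsto x_{i+1}$. A *$\delta$-polynomial* is an element of $\mathbb C[x_0,x_1,\dots]$; our $x_i$ is the operator $\delta_i$ of [5].

For nonconstant $F\in\mathcal F$, let $\operatorname{lo}F$ and $\operatorname{hi}F$ be the least and greatest index of a variable on which $F$ depends. Its *order* is $\operatorname{ord}F=\operatorname{hi}F-\operatorname{lo}F$. The shifts $\sigma^iF$ are algebraically independent, since each involves a variable absent from the later ones.

The *star-product* $A*B$ is obtained by substituting $\sigma^iB$ for $x_i$ in $A$. If $A$ is a matrix, we do this in every entry. The product is associative, and for nonconstant $B$ the map $A\mapsto A*B$ is injective. We put
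$$\mathbb C\{B\}=\{A*B:A\in R\},\qquad \mathbb C\langle B\rangle=\{A*B:A\in\mathcal F\}.$$

**Proposition 2.1** *For nonconstant elements, $\operatorname{lo}$, $\operatorname{hi}$ and $\operatorname{ord}$ are additive under $*$. For polynomials the total degree is multiplicative.*

**Proof:** As a function of $x_{\operatorname{lo}A+\operatorname{lo}B}$, the product $A*B$ is a composite of two nonconstant rational functions. The same holds for $\operatorname{hi}$. The shifts of the leading form of $B$ are algebraically independent, which gives the degree. $\Box$

**Definition 2.1** A $\delta$-polynomial is *monic* if it has positive degree in $x_0$ and its leading coefficient in $x_0$ is a constant. A monic polynomial is *linear* if it has degree one, *static* if it has order zero, and a *unit* if it is both. It is *prime* if it is neither a unit nor a star-product of two non-units.

If $B=X*E$ with $\delta$-polynomials $X,E$, then $E$ is a *right factor* of $B$. Two monic polynomials $B,D$ are *coprime* if all their common right factors are units. They have a *common multiple* if $\mathbb C\{B\}\cap\mathbb C\{D\}\neq\mathbb C$.

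Comparing leading coefficients shows that a product of $\delta$-polynomials is monic exactly when both factors are. Induction on $\operatorname{ord}+\deg$ shows that every monic non-unit is a product of primes.

**Lemma 2.1** *Let $B$ be monic. If finitely many $P\in R$ have no common divisor, then neither have the polynomials $P*B$. In particular $\mathbb C\langle B\rangle\cap R=\mathbb C\{B\}$.*

**Proof:** Put $b=\operatorname{ord}B$ and $u_l=\sigma^lB$. Adjoin $x_j,x_{j-1},\dots,x_i$ in turn to the polynomial ring $\mathbb C[u_i,\dots,u_j,x_{j+1},\dots,x_{j+b}]$. Each step is a free extension, because $B$ is monic. So $\mathbb C[x_i,\dots,x_{j+b}]$ is flat over $\mathbb C[u_i,\dots,u_j]$. By going-down, a prime ideal of height one contracts to a prime ideal of height at most one, which is principal. $\Box$

**Lemma 2.2** *Let $E\in\mathbb C(x_1,\dots,x_r)[x_0]$ have order $r$, positive degree in $x_0$ and constant leading coefficient. Let $P\in R$ be irreducible. Then there is an irreducible $q\in R$ of order $\operatorname{ord}P+r$ such that all $\sigma^lE$ are regular along $q=0$, and, for $Q\in R$, the function $Q*E$ vanishes along $q=0$ exactly when $P\mid Q$.*

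**Proof:** Assume $\operatorname{lo}P=0$ and $\operatorname{hi}P=j$. Let $p$ be the leading coefficient of $P$ in $x_0$. Then $(P/p)*E$ is a polynomial in $x_0$ with constant leading coefficient, and it depends on $x_{j+r}$. So one of its irreducible factors over $\mathbb C(x_1,\dots,x_{j+r})$, taken with leading coefficient 1, depends on $x_{j+r}$. Clearing denominators gives $q$, and $P*E$ vanishes along it.

The denominator of $\sigma^lE$ involves at most $r$ consecutive variables, so $q$ does not divide it. Modulo $q$ the variables $x_l$ with $l\ne0$ remain independent. So do the $\sigma^lE$ with $l\neq0$: those with $l>0$ do not involve $x_0$, and each one with $l<0$ is monic in a new variable. The ideal of relations among all the $\sigma^lE$ modulo $q$ therefore has height at most one, and it contains $P$. $\Box$

We also use the classical device of approximate roots. Let $w(t)$ be a nonconstant polynomial and $N(X)=X^m+m\varphi X^{m-1}+\cdots$. Expanding in descending powers of $t$, with the appropriate choice of root, we have
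$$w+\varphi=\text{polynomial part of }N(w)^{1/m}.\tag{1}$$
If $w$ has leading coefficient 1, the coefficients of $w+\varphi$ are thus polynomials over $\mathbb Q$ in those of $N(w)$.

**Lemma 2.3** *Let $k_0,k_1$ be subfields of a field $k$ of characteristic zero, and let $w\in k[t]$ be nonconstant with leading coefficient 1. If $k_0(w)\cap k_1(t)$ contains a function that depends on $t$, then $w+\varphi\in k_1[t]$ for some $\varphi\in k_0$.*

**Proof:** Write the function as $cN(w)/N'(w)$, with $N,N'\in k_0[X]$ relatively prime and of leading coefficient 1. This is its reduced form over $k$, so $N(w),N'(w)\in k_1[t]$. Apply (1) to a nonconstant one of the two. $\Box$

## 3 The Difference Subfields

A *difference subfield* is a field $\mathbb C\subset\mathcal M\subset\mathcal F$ with $\sigma\mathcal M=\mathcal M$. Put $\mathcal F_j=\mathbb C(x_i:i\ge j)$ and $\mathcal M_j=\mathcal M\cap\mathcal F_j$. In this section we prove a theorem of Lüroth type.

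**Lemma 3.1** *Let $\mathcal M\ne\mathbb C$ be a difference subfield. Then $\operatorname{trdeg}(\mathcal M_0/\mathcal M_1)=1$, and the least order of a nonconstant element of $\mathcal M$ is $r=\operatorname{trdeg}(\mathcal F/\mathcal M)$.*

**Proof:** Let $F\in\mathcal M$ have $\operatorname{lo}F=0$ and order $n$. Then $\mathcal F$ is algebraic over $\mathcal M(x_0,\dots,x_{n-1})$, so $r\le n$. Likewise $\operatorname{trdeg}(\mathcal F_0/\mathcal M_0)$ is finite, and it equals $\operatorname{trdeg}(\mathcal F_1/\mathcal M_1)$. Hence $\operatorname{trdeg}(\mathcal M_0/\mathcal M_1)=1$, and $\mathcal M_0$ is algebraic over $\mathcal M_1(F)$.

It follows that $\mathcal M$ is algebraic over $\mathcal M_0(\sigma^{-1}F,\sigma^{-2}F,\dots)$. These shifts are independent over $\mathcal F_0$. So elements of $\mathcal F_0$ that are dependent over $\mathcal M$ are already dependent over $\mathcal M_0$.

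Let $s\le r$ be least such that $x_0,\dots,x_s$ are dependent over $\mathcal M$. Let $\Phi$ be their irreducible relation, with one coefficient equal to 1. It divides a nonzero polynomial over $\mathcal M_0$. Its coefficients are therefore algebraic over $\mathcal F_0$, and so lie in $\mathcal F_0$. Reversing the direction of the indices shows that they also lie in $\mathbb C(x_i:i\le s)$. They are not all constant, so $\mathcal M$ has a nonconstant element of order at most $s$. $\Box$

**Theorem 3.1** *Let $\mathcal M$ be a difference subfield that is algebraically closed in $\mathcal F$ and contains a monic $\delta$-polynomial $B$. Then $\mathcal M=\mathbb C\langle E\rangle$ for a monic $\delta$-polynomial $E$.*

**Proof:** Scale $B$ to have leading coefficient 1. Put $k=\mathcal F_1$ and $k_0=\mathcal M_1$. The extension $k/k_0$ is regular, and $\mathcal M_0$ is algebraic over $k_0(B)$. So $\mathcal M_0$ and $k(B)$ are linearly disjoint over $k_0(B)$.

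By Lüroth's theorem for polynomials, $k\mathcal M_0=k(w_1)$, where $w_1\in k[x_0]$ has leading coefficient 1 and $B\in k[w_1]$. Thus $\mathcal M_0/k_0$ is a function field of genus zero in which $B$ has a single pole, and that pole is rational. Hence $\mathcal M_0=k_0(w)$ with $B\in k_0[w]$ and $w=\rho w_1+\gamma$ for some $\rho,\gamma\in k$. Comparing leading coefficients shows that a power of $\rho$ lies in $k_0$. So $\rho\in k_0$, and we may take $\rho=1$.

Let $r$ be as in Lemma 3.1. Apply Lemma 2.3 with $k_1=\mathbb C(x_1,\dots,x_r)$ to an element of $\mathcal M$ with $\operatorname{lo}=0$ and order $r$. We obtain $E\in k_1[x_0]$, with leading coefficient 1, such that $\mathcal M_0=k_0(E)$. Its order is $r$.

We show $\mathcal M=\mathbb C\langle E\rangle$ by induction on the order $n\ge r$ of an element $F\in\mathcal M$ with $\operatorname{lo}F=0$. Write $F=N(E)/N'(E)$, with $N,N'\in k_0[X]$ relatively prime and $N'$ of leading coefficient 1. For $l>n$, the derivation $\partial_l$ kills $F$ and $E$, so it kills the coefficients of $N$ and $N'$. These coefficients are therefore constants or elements of $\mathcal M$ of order less than $n$.

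It remains to show that $E\in R$. We have $B=A*E$, where $A=x_0^m+m\varphi x_0^{m-1}+\cdots$ has coefficients in $\mathcal F_1$. By (1),
$$E+\varphi*E\in R.\tag{2}$$
If an irreducible $P$ divided the reduced denominator of $\varphi$, Lemma 2.2 would give a pole of $\varphi*E$ along which $E$ is regular. This contradicts (2), so $\varphi\in\mathbb C[x_1,x_2,\dots]$. If $E$ had poles, choose one, $q=0$, with $\operatorname{lo}q$ least. It is not a pole of any $\sigma^lE$ with $l\geq1$, and hence not of $\varphi*E$. This again contradicts (2). $\Box$

**Corollary 3.1** *Let $B$ be prime, and let $\mathcal M$ be a difference subfield strictly containing $\mathbb C\langle B\rangle$. Then $\mathcal F$ is algebraic over $\mathcal M$, and $\mathcal M$ contains a nonconstant element of $\mathbb C(x_0)$.*

**Proof:** The algebraic closure of $\mathcal M$ in $\mathcal F$ is $\mathbb C\langle E\rangle$ with $E$ monic. By Lemma 2.1, $B=A*E$ for a $\delta$-polynomial $A$, which is not a unit. So $E$ is a unit. Apply Lemma 3.1 with $r=0$. $\Box$

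## 4 The Height of a Linear System

A matrix $T\in GL_m(\mathcal F)$ defines the linear system $s_{j+1}=T_js_j$, where $T_j=\sigma^jT$. Put $T^{(N)}=T_{N-1}\cdots T_0$. We call $T$ and $(\sigma J)TJ^{-1}$ *equivalent*, for $J\in GL_m(\mathcal F)$.

The degree of a rational function is that of its numerator minus that of its denominator. For $S\in GL_m(\mathcal F)$, consider the minors of all sizes, including the empty minor 1. Let $n_\infty(S)$ be their largest degree. For irreducible $q\in R$, let $n_q(S)$ be their largest pole order along $q=0$. Put
$$\operatorname{ht}S=n_\infty(S)+\sum_q n_q(S)\deg q .$$
If the minors are scaled to polynomials without a common divisor, $\operatorname{ht}S$ is the largest of their degrees. By the Cauchy–Binet formula, $n_\infty$ and $n_q$ are subadditive on products. So the *height*
$$h(T)=\lim_{N\to\infty}\frac1N\operatorname{ht}T^{(N)}$$
exists, and equivalent systems have the same height. The numbers $n_q$ are akin to the valuation growths of van Hoeij [4]. Part (c) below is an algebraic statement in the spirit of Livšic's theorem [6].

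For $a_i\in R$ with $a_0a_m\ne0$, the *companion matrix* of $\sum_{i=0}^ma_i\xi_i=0$ is the matrix sending $(\xi_0,\dots,\xi_{m-1})$ to $(\xi_1,\dots,\xi_m)$.

**Proposition 4.1**

*(a) $h(T*B)=\deg B\cdot h(T)$ for monic $B$.*

*(b) $h(T)$ is a nonnegative integer. For a companion matrix it is at most $\max_i\deg a_i$.*

*(c) If $h(T)=0$, then $Tv=\lambda\,\sigma v$ for some nonzero $v\in\mathcal F^m$ and some $\lambda\in\mathbb C^\times$.*

**Proof:** Part (a) follows from Lemma 2.1 and Proposition 2.1.

For the rest we may assume that $T$ is a companion matrix. Indeed, take $\ell=(x_n,x_{2n},\dots,x_{mn})$ with $n$ large, and let $J$ have the rows $(\sigma^j\ell)T^{(j)}$, $0\le j<m$. The entries of the $\sigma^j\ell$ are distinct variables that do not occur in these $T^{(j)}$. So $J$ is invertible, and $(\sigma J)TJ^{-1}$ is a companion matrix. After a shift, all $a_i$ lie in $\mathbb C[x_0,\dots,x_w]$. Put $e=\max_i\deg a_i$.

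(b) For $N\ge m$, consider the band matrix $(\sigma^ja_{i-j})$ with $0\le j<N$ and $0\le i<N+m$. Take its maximal minors that contain the columns $m,\dots,N-1$, and divide them by $\prod_{j<N}\sigma^ja_m$. By the duality between the Plücker coordinates of a matrix and of its kernel, these quotients are the minors of $T^{(N)}$, up to sign.

The maximal minors have degree at most $Ne$. Let $i_0$ be least with $\deg a_{i_0}=e$. The minor on the columns $i_0,\dots,i_0+N-1$ has degree exactly $Ne$, because its parts of degree $e$ form a triangular matrix. Hence $n_\infty(T^{(N)})=N(e-\deg a_m)$ and $h(T)\le e$.

The poles lie along shifts $q$ of the irreducible factors of $a_m$. The matrices $T_j$ and $T_j^{-1}$ are regular along $q=0$ unless $\operatorname{lo}q-w\le j\le\operatorname{lo}q$. So for $w\le\operatorname{lo}q<N$, the number $n_q(T^{(N)})$ is an integer $\nu_q\geq 0$ that depends only on the $\sigma$-orbit of $q$. The other $q$ contribute a bounded amount. Therefore
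$$h(T)=(e-\deg a_m)+\sum_{\text{orbits}}\nu_q\deg q .$$

(c) If $h(T)=0$, every term of this formula vanishes. Then $\operatorname{ht}T^{(N)}$ is bounded, and no pole of $T^{(N)}$ involves a variable $x_i$ with $2w\le i<N$. So the entries of $T^{(N)}$ are polynomials in these variables, of degree bounded independently of $N$.

Choose $N_0\ge\max(2w,m)$ and a product $\partial$ of derivatives $\partial_i$, $2w\le i<N_0$, such that $\partial T^{(N_0)}\ne0$. Among all such choices, take one with the largest number of derivatives, which may be zero. For $N\ge N_0$ we have
$$\partial T^{(N)}=T_{N-1}\cdots T_{N_0}\,\partial T^{(N_0)}.$$
By maximality this matrix is free of all $x_i$ with $2w\le i<N$. Take a nonzero column, and replace $x_0,\dots,x_{2w-1}$ by constants for which it stays defined and nonzero at $N=N_0$. We get a nonzero solution $s_N\in\mathbb C(x_N,\dots,x_{N+w-1})^m$, $N\ge N_0$.

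Put $\Psi v=\sigma^{-1}(Tv)$. Let $\mathcal V$ be the complex vector space of all $v$ such that $\Psi^nv\in\mathbb C(x_0,\dots,x_{w-1})^m$ for every $n\ge0$. It contains $\sigma^{-N_0}s_{N_0}$. Take a maximal $\mathcal F$-independent family $v^1,\dots,v^l$ in $\mathcal V$, and write $v\in\mathcal V$ as $\sum f_iv^i$. Then $\Psi^nv=\sum(\sigma^{-n}f_i)\Psi^nv^i$. By Cramer's rule $\sigma^{-n}f_i\in\mathbb C(x_0,\dots,x_{w-1})$ for all $n$, so each $f_i$ is constant. Thus $\mathcal V$ has finite dimension, and the injective map $\Psi$ has an eigenvector in it. $\Box$

For a $\delta$-polynomial $F$ with $\operatorname{lo}F=0$ and positive order, let $T[F]$ be the companion matrix of the linearized equation $\sum_i\partial_iF\cdot\xi_i=0$. By part (b),
$$h(T[F])<\deg F.\tag{3}$$
For $\lambda\in\mathbb C^\times$ put $L_\lambda=\lambda x_0-x_1$. Up to a unit on the left, every monic linear polynomial is a product of such primes.

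**Proposition 4.2** *A prime $D$ of positive order with $h(T[D])=0$ is linear.*

**Proof:** The vector of Proposition 4.1(c) has entries $\lambda^i\sigma^i\varphi$, where $\varphi\ne0$ and
$$\sum_{i=0}^{d}\lambda^i\,\sigma^i\varphi\cdot\partial_iD=0,\qquad d=\operatorname{ord}D.$$
Solving for $\sigma^d\varphi$ shows that $\varphi$ involves no $x_i$ with $i>0$. Solving for $\varphi$ shows that it involves none with $i<0$. So $\varphi\in\mathbb C(x_0)$. If $\varphi(\beta)=0$ for some $\beta\in\mathbb C$, setting $x_1=\dots=x_d=\beta$ gives $\partial_0D(x_0,\beta,\dots,\beta)=0$, which is impossible for monic $D$. Hence $1/\varphi=\psi'$ for a polynomial $\psi$.

The derivation $\zeta=\sum\lambda^i\varphi(x_i)\partial_i$ satisfies $\zeta\sigma=\lambda\sigma\zeta$. Its kernel is a proper difference subfield that is algebraically closed in $\mathcal F$ and contains $D$. By Corollary 3.1 the kernel is $\mathbb C\langle D\rangle$. It contains $L_\lambda*\psi=\lambda\psi(x_0)-\psi(x_1)$, so $L_\lambda*\psi=A*D$, with $A$ static by comparison of orders. Now $-\psi'(x_1)=A'(D)\,\partial_1D$ shows that $A$ is a unit. As $D$ is prime, $\psi$ is a unit too. $\Box$

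## 5 The Descent of Invariant Subspaces

We need three known facts about complex linear algebraic groups.

* **(G1)** A connected reductive group cannot act transitively on $\mathbb C^b$ for $b\ge1$. The stabilizer would be reductive [7]. Then $\mathbb C^b$ would be homotopy equivalent to a quotient of maximal compact subgroups [8], which is a closed manifold of dimension $b$ and is not contractible.
* **(G2)** An action on an irreducible variety with no nonconstant rational invariants has a dense orbit [11].
* **(G3)** The orbits of a unipotent group on an affine variety are closed [12].

**Theorem 5.1** *Let $B$ be a nonlinear prime of order $b\ge1$, and let $k=\mathbb C\langle B\rangle$. If $T\in GL_m(k)$ and a subspace $W\subset\mathcal F^m$ satisfies $TW=\sigma W$, then $W$ has a basis in $k^m$.*

**Proof:** Scale $B$ to have leading coefficient 1, and put $u_i=\sigma^iB$. Let $\pi$ be the Plücker vector of $W$, with one coordinate equal to 1. After shifting $T$ and $W$, we may assume that its entries lie in $\mathcal F_1$. Each $\sigma^j\pi$, $j\in\mathbb Z$, is proportional to the image of $\pi$ under an invertible matrix over $k$. So $k(\pi)$ is a difference subfield.

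Suppose that $k(\pi)\ne k$. By Corollary 3.1 it contains a nonconstant rational function $g(x_0)$. Write $g(x_0)$ as a quotient of two forms in $\pi$ over $k$, both of degree $n$. Shifting gives
$$g(x_{-j})=P_j(\pi)/Q_j(\pi)\qquad(j\ge0),\tag{4}$$
with forms $P_j,Q_j$ over $k$ of the same degree $n$.

**Step 1: $B$ has degree one in $x_0$.** Put $K_{-1}=\mathcal F_1$ and $K_j=K_{j-1}(u_{-j})\subset\mathcal F_{-j}$. By (4), $g(x_{-j})$ lies in the union of these fields. Since $u_{-j-1},u_{-j-2},\dots$ are independent over $\mathcal F_{-j}$, it lies in $K_j$. Lemma 2.3, with $k_0=K_{j-1}$ and $k_1=\mathbb C$, gives $u_{-j}\in\mathbb C[x_{-j}]+K_{j-1}$.

For $j=0$ this says that $B=f(x_0)+\beta(x_1,\dots,x_b)$. For all $j$ it says that $\sigma^{-j}\beta\in K_{j-1}$, so $K_j=K_{j-1}(f(x_{-j}))$. Taking $j=b$ we find
$$\sigma^{-b}\beta\in\mathbb C[x_{1-b},\dots,x_0]\cap\mathcal F_1\big(f(x_{1-b}),\dots,f(x_0)\big).$$
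Hence $\beta$ and $B$ lie in $\mathbb C\{f\}$. Since $B$ is prime of positive order, $f$ is a unit. We may write $B=x_0+\beta$.

**Step 2: the state maps have bounded degree.** Put $s=(x_1,\dots,x_b)$ and
$$\tau_u(s)=(u-\beta(s),x_1,\dots,x_{b-1}).$$
Then $\sigma^{-1}s=\tau_{u_0}(s)$, and $x_{-j}$ is the first coordinate $X_j$ of $\tau_{u_{-j}}\circ\dots\circ\tau_{u_0}(s)$.

The tuple $s$ is a transcendence basis of $\mathcal F/k$. Fix $i$, and regard $k(s,\pi)$ as a function field in one variable over the field generated by $k$ and the entries of $s$ other than $x_i$. By (4), the degree of $g(X_j)$ in this function field is at most $n$ times the degree of a common polar divisor of $\pi$. So $\deg_{x_i}X_j$ is bounded independently of $j$. Specializing the $u_l$, we see that all composites of the maps $\tau_u$, $u\in\mathbb C$, have bounded degree.

**Step 3: the state maps are affine in suitable coordinates.** As in the theory of bounded response maps [13], let $\mathcal V$ be the span of the coordinates and their pull-backs by all these composites. It has finite dimension. Each $\tau_u$ is dominant, since $\beta$ involves $x_b$. So it acts injectively, and hence bijectively, on $\mathcal V$. It is therefore an automorphism of $\mathbb C^b$.

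Let $\Gamma$ be the group of all automorphisms of $\mathbb C^b$ that preserve $\mathcal V$. It is the stabilizer in $GL(\mathcal V^*)$ of the closed subvariety $\mathbb C^b\subset\mathcal V^*$, so it is algebraic. It is transitive, because $b$ successive inputs steer any state to any other. Its identity component is then transitive too. By (G1) the unipotent radical of $\Gamma$ is nontrivial. The centre $Z$ of that radical is a nontrivial vector group, normal in $\Gamma$.

If $F\in\mathbb C(s)^Z$, then $F\circ\tau_u^{\pm1}$ is $Z$-invariant for every $u$, so it lies in $\mathbb C(s)^Z(u)$. Hence $k$ and $\mathbb C(s)^Z$ generate a difference subfield. Its transcendence degree over $k$ is less than $b$, since $Z$ is connected and acts nontrivially. By Corollary 3.1 this subfield equals $k$, so $\mathbb C(s)^Z=\mathbb C$.

By (G2) and (G3), $Z$ is transitive. Being commutative and faithful, it is simply transitive. So there are polynomial coordinates $\theta$ on $\mathbb C^b$ in which $Z$ is the group of translations. In these coordinates $\Gamma$ acts by affine maps.

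**Step 4: the contradiction.** The Jacobian matrix of $\theta\tau_u^{-1}\theta^{-1}$ is a matrix $\Lambda(u)$ that depends polynomially on $u$ alone. The Jacobian matrix of $\tau_{u_0}^{-1}$ at $\sigma^{-1}s$ is $T[B]$. If $J$ is the Jacobian matrix of $\theta$ at $\sigma^{-1}s$, the chain rule gives $(\sigma J)\,T[B]\,J^{-1}=\Lambda(x_0)*B$. By Proposition 4.1, $h(T[B])$ is a multiple of $\deg B$. By (3) it is zero, and by Proposition 4.2 the prime $B$ is linear. This contradicts the hypothesis. $\Box$

## 6 The Matching Equation

In this section we solve $A*B=C*D$. We begin with two primes of positive order and then treat a static factor. The general case follows by moving one prime at a time.

Put $\zeta_\lambda=\sum_i\lambda^i\partial_i$. A linear change of variables shows that its kernel in $R$ is $\mathbb C\{L_\lambda\}$. So $\zeta_\lambda B$ is a constant $c$ exactly when $B=cx_0+G*L_\lambda$. In that case
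$$\zeta_\lambda(A*B)=c\,(\zeta_\lambda A)*B.\tag{5}$$

**Lemma 6.1** *Let $B,D$ be coprime primes of positive order with a common multiple, and let $\deg D\le\deg B$. Then $D$ is some $L_\lambda$, up to a unit on the left, and $\zeta_\lambda B$ is a nonzero constant.*

**Proof:** If $B$ is linear, this follows from $\zeta_\lambda L_\mu=\mu-\lambda$. Let $B$ be nonlinear. Let $A*B=C*D$ with $\operatorname{lo}A=0$, and put $a=\operatorname{ord}A$, $d=\operatorname{ord}D$, $u_i=\sigma^iB$. Since $D\notin\mathbb C\langle B\rangle$, Corollary 3.1 shows that $\mathcal F$ is algebraic over the field generated by the shifts of $B$ and $D$.

A derivation $\partial$ of $\mathcal F$ over $\mathbb C\langle D\rangle$ is freely determined by $\partial x_0,\dots,\partial x_{d-1}$. It kills the shifts of $A*B$, so the sequence $\partial u_j$ solves the linearized equation of $A$. If $\partial u_0=\dots=\partial u_{a-1}=0$, the whole sequence vanishes, and then $\partial=0$. Hence $a\geq d$, and
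$$(\partial u_0,\dots,\partial u_{a-1})^t=Y\,(\partial x_0,\dots,\partial x_{d-1})^t$$
for a matrix $Y$ of rank $d$. Applying this also to $\sigma^{-1}\partial\sigma$ gives
$$(T[A]*B)\,Y=(\sigma Y)\,T[D].$$

Theorem 5.1 applies to the column space of $Y$. So $Y=(Y'*B)J$ with $J\in GL_d(\mathcal F)$. The matrix $(\sigma J)T[D]J^{-1}$ is then the unique solution $X$ of $(\sigma Y'*B)X=(T[A]Y')*B$, so it has the form $T'*B$. By (3),
$$\deg B\cdot h(T')=h(T[D])<\deg D\le\deg B .$$
As $h(T')$ is an integer, both heights vanish. By Proposition 4.2 we may take $D=L_\lambda$.

Now $d=1$, $T[D]=\lambda$, and the entries of $Y$ are $\lambda^i\sigma^i(\zeta_\lambda B)$. In particular $\zeta_\lambda B\neq0$. Proposition 4.1(c) gives $T'=\mu\,\sigma v/v$ with $\mu$ constant. So $f=J/(v*B)$ satisfies $\lambda\,\sigma f=\mu f$, and is constant. Thus $J\in\mathbb C\langle B\rangle$, and $\zeta_\lambda B\in\mathbb C\langle B\rangle\cap R=\mathbb C\{B\}$. Its degree is less than $\deg B$, so it is constant. $\Box$

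**Lemma 6.2** *Let $B$ be monic of order $b\ge1$ and let $g$ be a static non-unit. Suppose that they are coprime and have a common multiple. Then there are units $U,V,E$ with*
$$g=V*x_0^n*E,\qquad B=U*\big(x_0^r\cdot(G*x_0^n)\big)*E,\qquad 0<r<n,\quad\gcd(r,n)=1.$$

**Proof:** Let $A*B\in\mathbb C\{g\}$ with $\operatorname{lo}A=0$ and $\operatorname{ord}A=a$, and put $u_i=\sigma^iB$. Fix $j$ and a root $x'\ne x_j$ of $g(X)=g(x_j)$ in an algebraic closure of $\mathcal F$. Let $u_i'$ be $u_i$ with $x_j$ replaced by $x'$. The $u'_i$ are algebraically independent, almost all of them equal $u_i$, and
$$A(u'_i,\dots,u'_{i+a})=A(u_i,\dots,u_{i+a})\quad\text{for all }i.\tag{6}$$
By descending induction, $u_i'$ is algebraic over $\mathbb C(u_l:l\ge i)$. By ascending induction it is algebraic over $\mathbb C(u_l:l\le i)$. Hence it is algebraic over $\mathbb C(u_i)$, say $\Phi_i(u_i,u_i')=0$ with $\Phi_i$ irreducible.

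The irreducible relation between $x_j$ and $x'$ divides $(g(X)-g(X'))/(X-X')$. Its leading form does not vanish on the diagonal, so the relation has a zero $(\beta,\beta)$. Specialize $x_j$ and $x'$ to $\beta$. For $i<j$, both $u_i$ and $u_i'$ become the same polynomial, which is nonconstant because it is monic in $x_i$. So $\Phi_i$ vanishes on the diagonal, and $u_i'=u_i$. As this holds for every $j$ and $x'$,
$$B\in\mathbb C[x_0,g(x_1),\dots,g(x_b)].$$

Now take $j=0$, so that only $u_0$ changes. Comparing in (6) the coefficients of a suitable monomial in $u_1,\dots,u_a$ gives $N(u_0')=N(u_0)$. Here $N\in\mathbb C[X]$ has degree $m\ge1$ and does not depend on $x'$. After adding a constant to $B$, we may assume that $N$ has no term of degree $m-1$. Formula (1), in the variable $x_b$, gives $u'_0=\omega u_0$ with $\omega^m=1$.

So every coefficient $f(x_0)$ of $B$, as a polynomial in $x_1,\dots,x_b$, satisfies $f(x')=\omega f(x_0)$. In particular $f^m\in\mathbb C(g)$. By Lüroth's theorem, $g$ and these $f$ generate a field $\mathbb C(e)$ with $e$ a polynomial. This $e$ is a common right factor of $B$ and $g$, so it is a unit.

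Thus $\mathbb C(x_0)/\mathbb C(g)$ is a Kummer extension. Its Galois group fixes $\infty$, so it is a cyclic group of affine maps. After composing with units, $g=x_0^n$. Taking $x'=\varepsilon x_0$, with $\varepsilon$ a primitive $n$-th root of unity, shows that all $f$ lie in $x_0^r\mathbb C[x_0^n]$ for one $r<n$. Coprimality gives $\gcd(r,n)=1$. $\Box$

The next tool is a twisted form of the discrete Euler operator,
$$\mathcal E_\lambda F=\sum_i\lambda^i\sigma^{-i}\partial_iF.$$
It satisfies $\mathcal E_\lambda\sigma=\lambda\mathcal E_\lambda$. For $F$ homogeneous of degree $m$, Euler's identity gives $mF\equiv x_0\,\mathcal E_\lambda F$ modulo $(\lambda-\sigma)R$. Hence $\mathcal E_\lambda F$ is a constant $c$ exactly when $F=cx_0+L_\lambda*G+\text{const}$.

**Lemma 6.3** *Let $B$ be monic, and suppose that one of the following holds:*

*(i) $Q=L_\lambda$, $\;B=cx_0+G*Q$, $\;\tilde B=cx_0+Q*G$, with $c\ne0$;*

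*(ii) $Q=x_0^n$, $\;B=x_0^r\cdot(G*Q)$, $\;\tilde B=x_0^rG^n$, with $n\geq2$ and $\gcd(r,n)=1$.*

*Then $Q*B=\tilde B*Q$, and:*

*(a) $\mathbb C\{B\}\cap\mathbb C\{Q\}=\mathbb C\{Q*B\}$.*

*(b) If $Q$ is prime and $E$ is a right factor of $\tilde B$, then $B$ and $E*Q$ have a common right factor with the order and degree of $E$.*

**Proof:** (a) Let $A*B\in\mathbb C\{Q\}$. In case (i), formula (5) gives $\zeta_\lambda A=0$. In case (ii), multiplying $x_j$ by a primitive $n$-th root of unity $\varepsilon$ multiplies $\sigma^jB$ by $\varepsilon^r$ and fixes the other shifts of $B$. In both cases $A\in\mathbb C\{Q\}$.

(b) Write $\tilde B=P*E$ and $e=\operatorname{ord}E$.

**Case (i).** Put $\varphi=\mathcal E_\lambda P$. The chain rule gives
$$c=\mathcal E_\lambda(P*E)=\sum_{j=0}^e\lambda^j\sigma^{-j}\big(\partial_jE\cdot(\varphi*E)\big).$$
Suppose $\varphi$ is nonconstant. If $\operatorname{hi}\varphi\ge0$, exactly one term, $j=0$, involves $x_{\operatorname{hi}\varphi+e}$. Otherwise $\operatorname{lo}\varphi<0$, and exactly one term, $j=e$, involves $x_{\operatorname{lo}\varphi-e}$. Both are impossible. So $\mathcal E_\lambda P$ is constant, and since $c\neq0$, so is $\mathcal E_\lambda E$.

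After moving a constant from $E$ into $P$, identity (I) gives $E*Q=Q*E'$ and $P*Q=Q*P'+\text{const}$. Then $Q*B-Q*P'*E'$ is constant. Hence $B-P'*E'$ is constant, and $E'$ is the required factor.

**Case (ii).** Here $n=p$ is a prime number. Factor $P$ in $R$ as a constant times $\prod f^{e_f}$. By Lemma 2.1, no two of the $f*E$ have a common divisor. Let $p\nmid e_f$. Then every irreducible divisor of $f*E$ other than $x_0$ has multiplicity divisible by $p$.

Suppose $\operatorname{ord}f>0$. Lemma 2.2 gives an irreducible divisor $q$ of $f*E$ of order greater than $e$. It is a repeated divisor, so it divides
$$\partial_i(f*E)=(\partial_if*E)\cdot\sigma^i\partial_0E,\qquad i=\operatorname{lo}f.$$
It cannot divide the first factor, by Lemma 2.1, nor the second, because of its order. So we may write $f=x_i-\alpha$.

Since $p\nmid r$, for one such $f$ the multiplicity $s$ of $x_0$ in $f*E$ is prime to $p$. As $f*E$ is monic in $x_i$, we have $i=0$. After moving a constant, $f=x_0$ and $E=x_0^sG_2^p$. For any other such $f$, the polynomial $f*E$ would be a $p$-th power. That is impossible, since the degree of $E$ in $x_0$ is prime to $p$. So $P=x_0^{s'}G_1^p$.

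Identity (II) now gives $E*Q=Q*E'$ and $P*Q=Q*P'$. Hence $B^p=(P'*E')^p$, and $E'$ is the required factor. $\Box$

**Lemma 6.4** *If a monic $B$ and $L_\lambda$ have a common multiple, then $\zeta_\lambda B$ is constant. If they are also coprime, the constant is nonzero.*

**Proof:** This is clear for units. Otherwise write $B=B'*P$ with $P$ prime. If $P\in\mathbb C\{L_\lambda\}$, then $\zeta_\lambda B=0$. If not, $P$ and $L_\lambda$ are coprime. The prime $P$ is not static, since $L_\lambda$ does not have the form given in Lemma 6.2. So $\zeta_\lambda P$ is a nonzero constant, by Lemma 6.1. By Lemma 6.3(a) and cancellation of $P$, the polynomials $B'$ and $L_\lambda$ have a common multiple. Induction and (5) show that $\zeta_\lambda B$ is constant. If it is zero, $L_\lambda$ is a right factor of $B$. $\Box$

These lemmas give a **reduction step**. Let $B$ and $D=D'*Q$ be coprime with a common multiple, where $Q$ is prime and $(Q,B)$ is as in Lemma 6.3. If $C*D\in\mathbb C\{B\}$, then $C*D'\in\mathbb C\{\tilde B\}$ by part (a). So $\tilde B$ and $D'$ have a common multiple. By part (b) they are coprime.

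**Proposition 6.1** *If two coprime monic polynomials $B,D$ of positive order have a common multiple, then one of them is linear.*

**Proof:** We use induction on the sum of the two orders and the two degrees. Choose a prime right factor of each. By Lemma 6.1 one of the two primes is linear or static, say the factor $Q$ in $D=D'*Q$. By Lemma 6.4 or Lemma 6.2, after composing with units, $(Q,B)$ is as in Lemma 6.3. The reduction step gives the pair $\tilde B,D'$.

**Case I: $Q=x_0^p$.** Then $D'$ has positive order, and $\tilde B=x_0^rG^p$ with $G$ nonconstant. By induction $D'$ is linear, so it has a right factor $L_\lambda$. By Lemma 6.4, $\zeta_\lambda\tilde B$ is a nonzero constant. But it is divisible by $G$, a contradiction.

**Case II: $Q=L_\lambda$.** If $D'$ is a unit, we are done. If $D'$ has positive order, induction shows that $\tilde B$ or $D'$ is linear, and then so is $B$ or $D$.

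Suppose finally that $D'$ is a static non-unit. By Lemma 6.2, $\tilde B$ agrees up to units with some $F=x_0^r\cdot(G'*x_0^n)$ of positive order. Since $\mathcal E_\lambda\tilde B$ is constant, so is $\mathcal E_\lambda F$. Consider
$$x_0\,\mathcal E_\lambda F=\sum_i\lambda^i\sigma^{-i}(x_i\partial_iF).$$
In the terms $i\ge1$, all exponents of $x_0$ are divisible by $n$. In the term $i=0$ none is, and this term involves $x_{\operatorname{ord}F}$. So $\mathcal E_\lambda F$ is not constant, a contradiction. $\Box$

For static polynomials we use the theorem of Ritt and Engstrom in the following form [16, Lemma 2.8 and Theorem 2.17]. Let $a*B=c*D$, with $a,c$ static and $B,D$ coprime static non-units. Then $\deg B$ and $\deg D$ are relatively prime, and $a=H*\hat a$, $c=H*\hat c$. Here $\hat a*B=\hat c*D$ has degree $\deg B\deg D$. Up to units and an interchange of sides, it is an identity (II) with $G\in\mathbb C[x_0]$, or an identity (III).

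We can now prove the main result.

**Theorem 6.1** *Let $B,D$ be monic and let $A,C$ be any nonconstant $\delta$-polynomials. Then $A*B=C*D$ holds if and only if, possibly after interchanging $(A,B)$ with $(C,D)$,*
$$A=H*A^\circ*U^{-1},\qquad B=U*B^\circ*E,$$
$$C=H*C^\circ*V^{-1},\qquad D=V*D^\circ*E.$$
*Here $H$ is a $\delta$-polynomial, $E$ is monic, $U,V$ are units, $B^\circ,D^\circ$ are monic and coprime, and $(A^\circ,B^\circ,C^\circ,D^\circ)$ is one of the following:*

*(I) $(L,\ M+G*L,\ M+L*G,\ L)$, with $L,M$ linear forms;*

*(II) $(x_0^n,\ x_0^r\cdot(G*x_0^n),\ x_0^rG^n,\ x_0^n)$, with $n\ge2$ and $\gcd(r,n)=1$;*

*(III) $(\mathrm{Ch}_n,\mathrm{Ch}_m,\mathrm{Ch}_m,\mathrm{Ch}_n)$, with $m,n\geq 2$ relatively prime.*

*In (I) and (II), $G$ is a $\delta$-polynomial. Everything except $H$ can be chosen to depend only on $B$ and $D$.*

The trivial solutions are those of type (I) with $L=x_0$.

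**Proof:** Sufficiency is given by the identities (I)–(III). For necessity, cancel a common right factor with $\operatorname{ord}+\deg$ as large as possible, so that $B,D$ are coprime. It is enough to bring $B,D$ to a listed form and to show that
$$\mathbb C\{B^\circ\}\cap\mathbb C\{D^\circ\}=\mathbb C\{A^\circ*B^\circ\}.\tag{7}$$
Cancellation then gives $A$ and $C$. By Proposition 6.1 there are three cases.

**Case I: one of the two, say $D$, is linear.** We may assume that $D=L$ is a product of $d\ge0$ primes $L_\lambda$. Apply Lemma 6.4, Lemma 6.3 and the reduction step to these primes in turn. This gives $L*B=\tilde B*L$ for some $\tilde B$, together with (7).

Let $F$ be a homogeneous part of $B$ of degree at least two. Then $L*F\in\mathbb C\{L\}$. Write $L=\sum l_ix_i$. Let $(\kappa_i)$ be a complex sequence with $\sum_il_i\kappa_{i+j}=0$ for all $j$, and put $\varphi_j=\sum_i\kappa_i\partial_i(\sigma^jF)$. Then $\sum_il_i\varphi_{i+j}=0$ for all $j$. So $\varphi_0$ lies in the complex span of any $d$ consecutive $\varphi_j$, and therefore involves no variable. Being homogeneous of positive degree, it is zero.

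Thus $F$ is invariant under translation by every such sequence, and $F\in\mathbb C\{L\}$. Hence $B=M+G*L$, and $\tilde B=M+L*G$.

**Case II: $D$ is a static non-unit and $B$ has positive order.** Use Lemma 6.2 and Lemma 6.3(a).

**Case III: both are static non-units.** Then $\mathbb C\{B\}\cap\mathbb C\{D\}$ is the tensor product of the shifts of $S=\mathbb C[B]\cap\mathbb C[D]$, so $S\ne\mathbb C$. The theorem of Ritt and Engstrom gives the form of $B,D$. It also shows that every element of $S$ is a polynomial in some element of $S$ of degree $\deg B\deg D$. Two elements of that degree with equal leading coefficients differ by an element of $S$ of smaller degree, hence by a constant. This gives (7). $\Box$

The equation $X*B=Y*D$ has two readings. It asks for polynomial filters of finite memory that make the outputs of two plants agree for every common input. It also asks whether the system $y=Bw$, $u=Dw$ has an input-output equation $Xy=Yu$ without cross-products.

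**Corollary 6.1** *Let $B,D$ be monic. If $X*B=Y*D$ has a solution in nonconstant $\delta$-polynomials, then it has one with*
$$X\in\mathbb C[x_0,\dots,x_{\operatorname{ord}D}],\quad\deg X\le\deg D,\qquad Y\in\mathbb C[x_0,\dots,x_{\operatorname{ord}B}],\quad\deg Y\le\deg B,$$
*such that all solutions are $(H*X,H*Y)$. Solvability is therefore decided by one finite system of linear equations.*

**Proof:** In Theorem 6.1 we have $A^\circ=D^\circ$, and $C^\circ$ has the order and degree of $B^\circ$. The equation is linear in the coefficients of $X$ and $Y$. $\Box$

**Example 6.1** The discretized aircraft model in [5] is $By(t)=u(t-2)$, with
$$B=x_0-3x_1+2x_1x_2-x_2^2.$$
For $\lambda\neq0$, neither $\zeta_\lambda B$ nor $\mathcal E_\lambda B$ is constant. So $B$ has no linear non-unit factor on either side. Being quadratic, it is prime. It has no common multiple with any $L_\lambda$, and its degree is too small for type (II). By Theorem 6.1, a monic non-unit $D$ has a common multiple with $B$ only when $D=X*B$.

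## 7 The Cascade Factorizations

The *type* of a prime is its order and degree, together with $\lambda$ if the prime is $L_\lambda$ up to units. An *exchange* replaces two adjacent primes by two other primes through one of the identities (I)–(III), composed with units.

**Theorem 7.1** *Any two factorizations of a monic non-unit $F$ into primes are connected by finitely many exchanges and insertions of $U^{-1}*U$, with $U$ a unit, between adjacent factors. They have the same number of factors and, up to order, the same types.*

**Proof:** We use induction on $\operatorname{ord}F+\deg F$; the case of a prime is trivial. Write the factorizations as $A*B=C*D$, where $B,D$ are the last primes. If $D=U*B$, cancel $B$ and use induction.

Otherwise apply Theorem 6.1, in which $E$ is now a unit. The polynomials $B^\circ$ and $A^\circ=D^\circ$ are prime. So is $C^\circ$: this follows from Lemma 6.3(b) for types (I) and (II), and $C^\circ=B^\circ$ for type (III).

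Fix a factorization of $H$, or absorb $H$ into the next factor if it is a unit. By induction, the given factorizations of $A$ and $C$ are connected to the resulting factorizations of $H*A^\circ*U^{-1}$ and $H*C^\circ*V^{-1}$. One more exchange joins the two factorizations of $F$. Finally, an exchange only transposes two types. $\Box$

Let $m(F)$ be the vector that counts the prime factors of $F$ of each type. By Theorem 7.1, $m(F*F')=m(F)+m(F')$. Write $A^{*k}$ for the $k$-fold star-product.

**Theorem 7.2** *Let $A,B$ be monic non-units with $A*B=B*A$. Then both are linear, or both are static, or $A^{*k}=U*B^{*l}$ for some $k,l\ge1$ and some unit $U$.*

**Proof:** We first bound left factors. Let $S*X=F*Y$, with all four polynomials monic. We claim:

1. If $S$ is linear and $F$ is not, then $\operatorname{ord}S\le\operatorname{ord}F$.
2. If $S$ is static and $F$ is not, then $\deg S\le\deg F$.

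Apply Theorem 6.1 and remove $H$. If what remains of $S$ is a unit, both claims are clear. Otherwise, in the first situation the remaining pair can only be $L$ and $M+L*G$ with $G$ nonlinear, and the latter has order at least $\operatorname{ord}L$. In the second it can only be $x_0^n$ and $x_0^rG^n$ with $G$ nonconstant, and the latter has degree above $n$.

Apply the claims to $A^{*k}*B=B*A^{*k}$ with $k$ large. If $A$ is linear, so is $B$, and if $A$ is static, so is $B$. By symmetry we may now assume that neither is linear or static.

Apply Theorem 6.1 to $A^{*k}*B^{*l}=B^{*l}*A^{*k}$. In some order, $A^{*k}$ and $B^{*l}$ equal $U*B^\circ*E$ and $V*D^\circ*E$. The polynomial $D^\circ$ is linear or static. By the claims, with $F=A$ or $F=B$, its number of prime factors is bounded independently of $k,l$. So the positive part or the negative part of $k\,m(A)-l\,m(B)$ is bounded.

If $m(A)$ and $m(B)$ were not proportional, some $k,l\geq1$ would give entries of both signs. Large multiples of $(k,l)$ would then violate the bound. So we can choose $k,l$ with $k\,m(A)=l\,m(B)$, and then $m(B^\circ)=m(D^\circ)$. Thus $B^\circ,D^\circ$ are linear with the same factors $L_\lambda$, or static of the same degree. In the second case the degrees are also relatively prime. Since $B^\circ,D^\circ$ are coprime, in both cases they are units. $\Box$

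**Example 7.1** Monicity cannot be dropped from Theorem 7.1. For $e=\sum e_i\sigma^i\in\mathbb N[\sigma]$, put $x^e=\prod x_i^{e_i}$, so that $x^e*x^{e'}=x^{ee'}$. The well-known failure of unique factorization in $\mathbb N[\sigma]$ gives
$$(x_0x_1)*(x_0^4x_2x_3^3x_4)=(x_0^2x_1)*(x_0^2x_1)*(x_0x_3).$$

None of these five factors is a product of two non-units. To see this, let $P*Q$ be a nonconstant monomial, with $Q(0)=0$ and hence $P(0)=0$. Order the exponents by their values at a positive transcendental number. The largest exponents multiply under $*$, and so do the smallest. Hence $P$ and $Q$ are monomials.

It remains to inspect the exponents. They are $\sigma+1$, $\sigma+2$, $(\sigma+2)^2(\sigma^2-\sigma+1)$ and $(\sigma+1)(\sigma^2-\sigma+1)$. None splits in $\mathbb N[\sigma]$, because $\sigma^2-\sigma+1$ and $(\sigma+2)(\sigma^2-\sigma+1)$ each have a negative coefficient.

## 8 Concluding Remark

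For monic $\delta$-polynomials over $\mathbb C$, memory adds one family to Ritt's list, the exchange with a linear filter, and extends the power family. Prime factorizations are unique up to these exchanges, and the existence of a common multiple is a finite linear problem. By reversing time, the same results hold for polynomials that are monic in their oldest sample. We have not classified the solutions for arbitrary non-monic $B$ and $D$. Example 7.1 shows that any such classification must include the arithmetic of $\mathbb N[\sigma]$.
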